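\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{hypo}{Hypothesis}
\newtheorem{defn}[thm]{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Cc}{\mathsf{C}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Number of Switches and Circuit Complexity\\ for a Weakly Perturbed Harmonic Trap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one quantum particle on the line, in a harmonic trap whose frequency is switched between two values. The particle also feels a nonzero uniform force and a fixed weak potential with compact support, bounded variation and nonzero integral. Energy estimates bound from below the number of switches needed to steer this system. We prove upper bounds. If the spectrum is rationally independent and the duration is unrestricted, the worst-case number of switches needed to connect two states of energy at most $E$, with accuracy $\varepsilon$, is of order $\log(E/\varepsilon)$. In the same setting, the recent solution of the unitary synthesis problem lets us approximate every unitary on the first $N$ levels, to any fixed accuracy, with a number of switches polynomial in $\log N$. When the logarithm of the duration is added to the number of switches and the potential is piecewise polynomial, the cost of an operation is polynomially equivalent to its quantum circuit complexity. If moreover the data are rational, simulating this one-dimensional equation is BQP-complete.
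\end{abstract}

\section{Introduction}

\subsection{Physical context}

A particle in a one-dimensional trap is described by a wave function $\psi$ in $L^2(\R,\mathbf C)$. Suppose that the frequency of the trap can be switched between two values $\omega_0$ and $\omega_1$, and that the particle also feels a uniform force, such as gravity, and a fixed defect $V$. Writing $X$ for the multiplication by $x$ and $P=-\ii\partial_x$, the evolution is
\begin{equation}\label{eq:main}
\ii\frac{\partial\psi}{\partial t}=H_{u(t)}\psi,\qquad
H_u=\tfrac12(P^2+\omega_u^2X^2)+fX+V(X),\qquad u(t)\in\{0,1\}.
\end{equation}
This is a bilinear system with the unbounded control potential $\frac12(\omega_1^2-\omega_0^2)x^2$. The case $f=V=0$ is a standard model of cooling \citep{Chen}. Whenever $V=0$, Gaussian states remain Gaussian and the system is not controllable.

Approximate controllability is known for large classes of bilinear Schr\"odinger equations \citep{CMSB,BCCS}, and there are controllability results with two-valued controls \citep{BCC24}. Much less is known about how complicated the control must be. Building on \citet{Kato}, \citet{BCC13} proved that the energy grows at most exponentially with the total variation of the control; see also \citet{BCC20}, and \citet{BCC13b} for examples on the sharpness of such estimates. They drew two consequences. The number of switches is at least a multiple of the logarithm of the energy to be reached. Moreover, when the control potential is of lower order, the system is well approximated by Galerkin systems whose dimension is exponential in the total variation.

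This leaves two questions. Is the energy the only reason why many switches may be needed? Is an exponential cost of simulation intrinsic to systems that obey the estimate? We answer both for \eqref{eq:main}.

\subsection{Framework and notations}

\begin{hypo}\label{H1}
The frequencies $\omega_0,\omega_1$ are positive and distinct, and $f\neq0$. The potential $V$ is real, has bounded variation, is supported in $[-1,1]$, and satisfies $\int V\ne0$ and $\|V\|_\infty\le\delta_0$.
\end{hypo}

The number $\delta_0>0$ depends only on $\omega_0,\omega_1,f$. It is fixed in the proofs of Propositions~\ref{P:spec} and~\ref{P:launch}. Let $\lambda_0<\lambda_1<\cdots$ be the eigenvalues of $H_0$ and $\Phi=(\phi_k)_{k\ge0}$ its real normalized eigenfunctions. We choose the sign of $\phi_k$ so that it has positive scalar product with the shifted and rescaled Hermite function to which it reduces for $V=0$. The orthogonal projection onto $\phi_0,\dots,\phi_{N-1}$ is $\pi_N^\Phi$.

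\begin{hypo}\label{H2}
Hypothesis~\ref{H1} holds and the $\lambda_k$ are linearly independent over $\mathbf Q$.
\end{hypo}

\begin{hypo}\label{H3}
Hypothesis~\ref{H1} holds and $V$ is piecewise polynomial, with finitely many pieces.
\end{hypo}

Almost every weak square barrier satisfies all three hypotheses (Section~\ref{S:barrier}).

A \emph{control} is a piecewise constant function $u:[0,T]\to\{0,1\}$, extended by $0$. Its propagator at time $T$ is $\Upsilon^u$. Its \emph{number of switches} and its \emph{length} are
\[
\Ns(u)=TV_{\R}(u),\qquad \ell(u)=\Ns(u)+\log_2(2+T).
\]
Both are subadditive under concatenation.

Given a Hilbert basis $(e_k)_{k\ge0}$, we regard the binary digits of $k$ as qubits. A \emph{gate} is a unitary operator that acts by a $4\times4$ matrix on two digits. A \emph{circuit of size $n$} is a product of at most $n$ gates acting on the $n$ lowest digits. On a state supported by low levels, the higher digits are zero and serve as work qubits.

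Unitary operators are compared up to a constant phase, independent of the state. The letters $C,c$ denote positive constants that depend only on $\omega_0,\omega_1,f,V$ and may change from line to line. The integer $n$ is at least $2$, and $\poly(n)$ stands for $n^C$.

\subsection{Contribution of this paper}

Let $\Ns(E,\varepsilon)$ be the least number of switches that suffices to steer any $\psi_0$ to within $\varepsilon$ of any $\psi_1$, up to a phase, when $\psi_0,\psi_1$ are unit vectors with $\sum_k k|\langle\phi_k,\psi_i\rangle|^2\le E$. If waiting is free, the energy estimate gives the right order of magnitude.

\begin{thm}\label{T:states}
Under Hypothesis~\ref{H2}, for $E\ge1$ and $0<\varepsilon\le1/4$,
\[
c\log(E/\varepsilon)\le \Ns(E,\varepsilon)\le C\log(E/\varepsilon).
\]
\end{thm}

If the duration is also counted, even logarithmically, the relevant quantity is circuit complexity.

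\begin{thm}\label{T:circuits}
Consider circuits in the basis $\Phi$.
\begin{enumerate}
\item[(a)] Under Hypothesis~\ref{H1}, for every circuit $\Cc$ of size $n$ there is a control $u$ with $\ell(u)\le\poly(n)$ and
\begin{equation}\label{eq:approx}
\|(\Upsilon^u-\Cc)\pi^\Phi_{2^n}\|\le 1/n.
\end{equation}
\item[(b)] Under Hypothesis~\ref{H3}, for every control $u$ with $\ell(u)\le n$ there is a circuit $\Cc$ of size $\poly(n)$ satisfying \eqref{eq:approx}.
\end{enumerate}
\end{thm}

\begin{thm}\label{T:gates}
Under Hypothesis~\ref{H2}, for every unitary operator $U$ on the range of $\pi^\Phi_{2^n}$ there is a control $u$ with $\Ns(u)\le\poly(n)$ and $\|(\Upsilon^u-U)\pi^\Phi_{2^n}\|\le1/n$.
\end{thm}

\begin{cor}\label{C:BQP}
Fix data satisfying Hypothesis~\ref{H3}, with $\omega_0,\omega_1,f$ and the coefficients and breakpoints of $V$ rational. The following promise problem is BQP-complete: given a control whose arcs have rational durations, written in binary, decide whether $|\langle\phi_0,\Upsilon^u\phi_0\rangle|^2$ is at least $2/3$ or at most $1/3$.
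\end{cor}

Thus no classical method simulates \eqref{eq:main} in time polynomial in the description of the control, unless quantum computers can be efficiently simulated. Theorems~\ref{T:states} and~\ref{T:gates} give no bound on the duration. Theorem~\ref{T:states} uses only classical analysis. The other results use the quantum Hermite transform of \citet{Jain}. Theorem~\ref{T:gates} also uses the solution, in the recent preprints \citet{OpenAI} and \citet{Berry}, of the unitary synthesis problem of \citet{AK}. Both inputs are stated where they are needed.

Several earlier works relate control to computation. \citet{Nielsen} compare circuit size with an optimal control cost on the unitary group of $n$ qubits. Efficient universality is known for globally driven spin systems \citep{Werner} and for fermionic impurity models \citep{Aru}, where the physical system grows with the computation. \citet{LB} showed, by a Lie algebraic argument, that Gaussian operations and one nonlinear gate are universal for oscillators. Closest to Theorem~\ref{T:circuits}(a), \citet{BDK} simulate circuits at exponential energy with a bounded number of oscillators coupled to three qubits, using several families of gates. The idea of trading qubits for energy comes from that line of work; see also \citet{Rudolph}. Here there is one degree of freedom, no auxiliary qubit and a single on--off input, and the circuit acts on the energy levels themselves. We know of no earlier result of this kind for a fixed one-particle Schr\"odinger equation.

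\subsection{Content of the paper}

Section~\ref{S:high} shows that parametric resonance sends every state to high energy. There, short arcs produce all Gaussian unitaries, while a long arc accumulates the effect of $V$ into a nonlinear phase. Section~\ref{S:states} deduces Theorem~\ref{T:states}. Section~\ref{S:compile} builds circuits from Gaussian unitaries and cubic phases, by iterating quadratic polynomials. Section~\ref{S:simulate} builds circuits for the propagators and proves Theorem~\ref{T:circuits}. Section~\ref{S:examples} contains an example and the proofs of Theorem~\ref{T:gates} and Corollary~\ref{C:BQP}.

\section{Dynamics at high energy}\label{S:high}

Hypothesis~\ref{H1} is assumed from now on.

\subsection{Norms and Gaussian unitaries}

Let $\Lambda=\frac12(P^2+X^2+1)$. The Hermite functions satisfy $\Lambda h_k=(k+1)h_k$, and $\pi_J$ is the projection onto $h_0,\dots,h_{J-1}$. We set $\sigma=1/8$ and
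\[
\|\psi\|_r=\|\Lambda^r\psi\|,\qquad [Y]=\|\Lambda^\sigma Y\Lambda^\sigma\|,\qquad
\B_n=\{\chi:\|\chi\|\le1,\ \|\chi\|_\sigma\le2^n\}.
\]
The graph norms of $H_0$, $H_1$ and $\Lambda$ are equivalent. By interpolation, the energy estimate takes the form
\begin{equation}\label{eq:energy}
\|(\Upsilon^u)^{\pm1}\psi\|_r\le C^{\Ns(u)+1}\|\psi\|_r,\qquad 0\le r\le1.
\end{equation}
Membership of $\B_n$ will be checked with the inequality
\begin{equation}\label{eq:embed}
\|\chi\|_\sigma\le C\Big(\|\chi\|+\|X\chi\|+\sup_{0<y\le1}y^{-1/2}\|\chi(\cdot+y)-\chi\|\Big),
\end{equation}
which applies to piecewise $H^1$ functions. To prove it, mollify $\chi$ at scale $J^{-1/2}$. This bounds $J^{1/4}\|(1-\pi_J)\chi\|$ by the right-hand side, and $\sigma<1/4$.

A function $\chi$ is \emph{$n$-regular} if $\|\chi\|\le1$, $\|\chi\|_{H^2}\le2^n$ and $\chi$ is supported in $[-2^n,2^n]$. Applying $\pi_J$ and then a smooth cutoff shows that every element of $\B_n$ is within $2^{-n}$ of a $Cn$-regular function.

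Let $\mathbb G$ be the group of the maps $g=MT_a:z\mapsto M(z+a)$ of $\R^2$, with $M\in SL_2(\R)$ and $a\in\R^2$. Put $|g|=\|M\|+|a|$, so that $|gg'|\le|g||g'|$ and $|g^{-1}|\le|g|^2$. To $g$ corresponds a \emph{Gaussian unitary} $\hat g$, unique up to a phase, with $\hat g^*(X,P)\hat g=g(X,P)$. The map $g\mapsto\hat g$ is multiplicative, and rotations correspond to the operators $e^{-\ii\tau\Lambda}$. Interpolation between $r=0$ and $r=1/2$ gives $\|\hat g\psi\|_\sigma\le C|g|\|\psi\|_\sigma$. We write $D_L(x,p)=(Lx,p/L)$, so that $\hat D_L\psi(x)=L^{-1/2}\psi(x/L)$, and $D=D_2$.

\begin{lem}\label{L:disp}
For every $g\in\mathbb G$, $\|\Lambda^{-\sigma}\hat g\Lambda^{-\sigma}\|\le C|g|^{-c}$, with absolute constants.
\end{lem}
\begin{proof}
Rotations commute with $\Lambda$, so we may assume $g=D_LT_a$ with $L\ge1$. Let $\varphi,\psi$ be unit vectors in the range of $\pi_J$. Then
\[
|\langle\varphi,\hat g\psi\rangle|\le L^{-1/2}\|\varphi\|_{L^1}\|\psi\|_{L^\infty}\le CJL^{-1/2}.
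\]
The identities $a_1\hat g=L^{-1}X\hat g-\hat gX$ and $a_2\hat g=LP\hat g-\hat gP$ give $|a|\,|\langle\varphi,\hat g\psi\rangle|\le CJL$. Hence $\|\pi_J\hat g\pi_J\|\le CJ|g|^{-1/3}$. The norm to be estimated is at most $\|\pi_J\hat g\pi_J\|+2J^{-\sigma}$. Take $J=\lceil|g|^{1/6}\rceil$.
\end{proof}

\subsection{Eigenvalues and eigenfunctions}

For $u\in\{0,1\}$ let $\gamma_u(x,p)=(x/\sqrt{\omega_u}-f/\omega_u^2,\sqrt{\omega_u}\,p)$. Up to an additive constant,
\[
\hat\gamma_u^*H_u\hat\gamma_u=\omega_u(\Lambda+W_u),\qquad W_u(x)=\omega_u^{-1}V(x/\sqrt{\omega_u}-f/\omega_u^2).
\]
Eigenvalue asymptotics of the following type are classical; see for instance \citet{CKK}. We also need a bound on the change of basis.

\begin{prop}\label{P:spec}
Let $W=W_u$. One has $\Lambda+W=G(\Lambda+\Delta)G^*$, where $G$ is unitary, $\Delta h_k=\mu_kh_k$ with $|\mu_k|\le1/4$, and $[G-1]+[\Delta]\le C\|V\|_\infty$ with $C$ independent of $V$. Moreover,
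\begin{equation}\label{eq:mu}
\mu_k=\nu(2k+1)^{-1/2}+O(k^{-3/4}),\qquad \nu=\frac1\pi\int W\ne0.
\end{equation}
\end{prop}
\begin{proof}
Write $\langle k\rangle=k+1$ and $\delta=\|W\|_\infty$. Let $I$ be a compact interval, independent of $V$, that contains the support of $W$. Uniformly on $I$ \citep[Section~8.22]{Szego},
\begin{equation}\label{eq:hermite}
h_k(x)=\sqrt{2/\pi}\,(2k+1)^{-1/4}\big(\cos(\sqrt{2k+1}\,x-k\pi/2)+O(\langle k\rangle^{-1/2})\big).
\end{equation}
By the min-max principle, the eigenvalues of $\Lambda+W$ are $k+1+\mu_k$ with $|\mu_k|\le\delta$, and we require $\delta\le1/4$. Let $\varphi_k=Gh_k$ be the real normalized eigenfunctions, with $c_{jk}=\langle h_j,\varphi_k\rangle$ and $c_{kk}\ge0$. Put $m_k=\|\varphi_k\|_{L^2(I)}$. The identity
\begin{equation}\label{eq:eig}
(k-j+\mu_k)c_{jk}=\langle h_j,W\varphi_k\rangle
\end{equation}
gives $|c_{jk}|\le C\delta\langle j\rangle^{-1/4}m_k/|j-k|$ for $j\neq k$. Since
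\[
\sum_{j\ne k}\frac{\langle j\rangle^{-1/2}}{|j-k|}\le C\langle k\rangle^{-1/4},
\]
expanding $\varphi_k$ in the Hermite basis yields $m_k\le C\langle k\rangle^{-1/4}+C\delta m_k$. For $\delta_0$ small, $m_k\le C\langle k\rangle^{-1/4}$. Using also $1-c_{kk}\le\sum_{j\ne k}c_{jk}^2$, we get $c_{kk}\ge1/2$ and
\begin{equation}\label{eq:cjk}
|c_{jk}-\delta_{jk}|\le C\delta\,\frac{\langle j\rangle^{-1/4}\langle k\rangle^{-1/4}}{1+|j-k|}.
\end{equation}
Schur's test gives $[G-1]\le C\delta$. For $j=k$, \eqref{eq:eig} gives $|\mu_k|\le C\delta\langle k\rangle^{-1/2}$, hence $[\Delta]\le C\delta$. Combined with \eqref{eq:cjk}, it also gives $\mu_k=\langle h_k,Wh_k\rangle+O(k^{-3/4})$. Finally, $W$ has bounded variation, so its Fourier transform is $O(1/|\xi|)$. By \eqref{eq:hermite}, $\langle h_k,Wh_k\rangle=\nu(2k+1)^{-1/2}+O(1/k)$.
\end{proof}

With $\tau=\omega_ut$, we thus have
\begin{equation}\label{eq:factor}
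e^{-\ii tH_u}=\hat\gamma_uG_u\,e^{-\ii\tau(\Lambda+\Delta_u)}\,G_u^*\hat\gamma_u^*,\qquad \phi_k=\hat\gamma_0G_0h_k.
\end{equation}
If $U$ and $U^*$ are bounded for $\|\cdot\|_\sigma$, multiplication by $U$ on either side is bounded for $[\,\cdot\,]$. Therefore, for all real $t$ and with $C$ independent of $V$,
\begin{align}
\big[e^{-\ii tH_u}-\hat\gamma_ue^{-\ii\tau(\Lambda+\Delta_u)}\hat\gamma_u^*\big]&\le C\|V\|_\infty,\label{eq:long}\\
\big[e^{-\ii tH_u}-e^{-\ii t(H_u-V)}\big]&\le C(1+|t|)\|V\|_\infty.\label{eq:short}
\end{align}

\subsection{Controls with short arcs}

\begin{prop}\label{P:step}
Let $\mathcal K\subset\mathbb G$ be compact. There is $C$, independent of $V$, such that for every $g\in\mathcal K$ some control satisfies $\ell(u)\le C$ and $[\Upsilon^u-\hat g]\le C\|V\|_\infty$.
\end{prop}
\begin{proof}
The operator $e^{-\ii t(H_u-V)}$ is the Gaussian unitary of the periodic Hamiltonian flow of $\frac12(p^2+\omega_u^2x^2)+fx$. The Lie algebra generated by these two Hamiltonians contains $x^2$ and $\frac12p^2+fx$. It then contains their bracket $2xp$, and $\{xp,\frac12p^2+fx\}=p^2-fx$. As $f\ne0$, it contains $p^2$, $x$ and $p$. The two circle subgroups therefore generate the connected group $\mathbb G$.

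The products of $j$ elements of these circles form compact sets $\mathcal K_j$ that cover $\mathbb G$. By Baire's theorem one of them has an interior point, so $\mathcal K\subset\mathcal K_j$ for some $j$. Apply \eqref{eq:short} to each of the $j$ arcs.
\end{proof}

We think of a state $\hat g\chi$ as the state $\chi$ seen in the \emph{frame} $g$. When $|g|$ is large, the particle rarely meets the defect, and the frame can be changed almost exactly.

\begin{prop}\label{P:frame}
If $|g|,|g'|\ge R\ge1$, there is a control with $\ell(u)\le C\log(|g|+|g'|)$ such that, for all $\chi$,
\[
\|\Upsilon^u\hat g\chi-\hat g'\chi\|\le CR^{-c}\|\chi\|_\sigma.
\]
\end{prop}
\begin{proof}
Call \emph{step} the left multiplication by a matrix of norm at most $2$, or by a translation $T_v$ with $|v|\le2$. The inverse of a step is a step. By Proposition~\ref{P:step} and Lemma~\ref{L:disp}, a step starting from a frame $h$ is performed with bounded length and with error at most $C|h|^{-c}\|\chi\|_\sigma$. It suffices to join $g=MT_a$ to $g'=M'T_{a'}$ in $O(\log(|g|+|g'|))$ steps, through frames $h$ with $\sum|h|^{-c}\le CR^{-c/2}$.

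If $|a|<R/2$, then $\|M\|>R/2$. Choose $v$ with $|v|=2$ and $|M^{-1}v|=2\|M\|$, and move to $T_vg=MT_{a+M^{-1}v}$. Treating $g'$ in the same way, we may assume $|a|,|a'|\ge R/2$. Choose $M''$ with $\|M''\|=1+|a'-a|$ and $|M''(a'-a)|\le1$, and follow the route
\[
MT_a\to T_a\to M''T_a\to M''T_{a'}\to T_{a'}\to M'T_{a'}.
\]
The middle arrow is one step. Each other arrow joins some $T_b$ and $O_1D_LO_2T_b$, where $|b|\ge R/2$ and $O_1,O_2$ are rotations. We pass through the frames $D^jO_2T_b$ with $1\le2^j\le L$, whose size is $2^j+|b|$. Finally, $\sum_j(2^j+R/2)^{-c}\le CR^{-c/2}$.
\end{proof}

It remains to reach a large frame. Proposition~\ref{P:step} provides a control whose propagator $S$ satisfies $[S-\hat D]\le C\|V\|_\infty$. We fix it and set $\Omega_m=\hat D^{-m}S^m$. We also write $\overline{\Omega}_m\psi=\overline{\Omega_m\bar\psi}$. By \eqref{eq:energy}, both operators have norm at most $C^m$ for $\|\cdot\|_\sigma$.

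\begin{prop}\label{P:launch}
For integers $r\ge m\ge1$ there are controls $u,v$ of length at most $Cr$ such that, for all $\psi$,
\[
\|\Upsilon^u\psi-\hat D^r\Omega_m\psi\|+\|\Upsilon^v\hat D^r\overline\Omega_m\psi-\psi\|\le C2^{-cm}\|\psi\|_\sigma.
\]
\end{prop}
\begin{proof}
Let $y_r=\|\Lambda^{-\sigma}S^r\psi\|$. The identity $S^r=\hat D^r+\sum_{j<r}\hat D^{r-1-j}(S-\hat D)S^j$ and Lemma~\ref{L:disp} give
\[
y_r\le C\theta^r\|\psi\|_\sigma+C\|V\|_\infty\sum_{j<r}\theta^{r-1-j}y_j,
\]
with $C$ and $\theta<1$ independent of $V$. For $\delta_0$ small, induction gives $y_r\le2C\theta^{r/2}\|\psi\|_\sigma$. Now
\[
\|(\Omega_{j+1}-\Omega_j)\psi\|=\|(S-\hat D)S^j\psi\|\le Cy_j.
\]
Summing over $j\ge m$ bounds the first term, with $\Upsilon^u=S^r$. Let $v$ be $u$ read backwards. Since $H_0$ and $H_1$ are real, $\Upsilon^v\psi=\overline{(\Upsilon^u)^*\bar\psi}$. Since $\hat D$ is real, the second term is the first one evaluated at $\bar\psi$.
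\end{proof}

\subsection{Long arcs}

\begin{lem}\label{L:calc}
Let $d\in\{1,2\}$ and $K\ge2$. Let $I\subset[-K,K]$ be a compact interval, and $q$ a real polynomial of degree at most $2$ with coefficients bounded by $K$. Let $\Psi$ be a Borel function with $|\Psi|\le1$, whose $C^5$ norm on the $1/K$-neighborhood of $q(I)$ is at most $K$. Then, for $\eta>0$ and $\chi\in H^d$ supported in $I$,
\[
\|\Psi(q(X)+\eta P^d)\chi-\Psi(q(X))\chi\|\le\eta K^C\|\chi\|_{H^d}.
\]
\end{lem}
\begin{proof}
Put $Y=q(X)$ and $Y'=Y+\eta P^d$. These are Hamiltonians of degree at most two, hence essentially self-adjoint on the Schwartz space. By Duhamel's formula,
\[
\|(e^{\ii\xi Y'}-e^{\ii\xi Y})\chi\|\le\eta|\xi|\sup_{|s|\le|\xi|}\|P^de^{\ii sY}\chi\|\le\eta(1+|\xi|)^3K^C\|\chi\|_{H^d}.
\]
Let $\zeta$ be a cutoff equal to $1$ on $q(I)$, supported in its $1/K$-neighborhood, with $\|\zeta\|_{C^5}\le CK^5$. The Fourier transforms of $\zeta$ and $\zeta\Psi$ are bounded by $K^C(1+|\xi|)^{-5}$, so the estimate holds for these two functions. Since $\zeta(Y)\chi=\chi$,
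\[
(\Psi(Y')-\Psi(Y))\chi=\big((\zeta\Psi)(Y')-(\zeta\Psi)(Y)\big)\chi+\Psi(Y')\big(\zeta(Y)-\zeta(Y')\big)\chi.\qedhere
\]
\end{proof}

\begin{prop}\label{P:elem}
There is a positive integer $\rho$ with the following property. Let $U$ be one of the operators
\begin{enumerate}
\item[(i)] $\hat g$, with $|g|\le2^n$;
\item[(ii)] $e^{\ii\alpha X^3}$, with $\alpha$ real and $|\alpha|\le2^n$;
\item[(iii)] under Hypothesis~\ref{H2} only, $e^{\ii\theta(X)}$, where $\theta$ is real and $2^n$-Lipschitz on each interval of a partition of $\R$ into at most $2^n$ intervals.
\end{enumerate}
Then there is a control with $\Ns(u)\le Cn$ and
\[
\|\Upsilon^u\hat D^{\rho n}\chi-\hat D^{\rho n}U\chi\|\le2^{-n}\qquad\text{for all }\chi\in\B_n.
\]
In cases (i) and (ii), one also has $\ell(u)\le Cn$.
\end{prop}
\begin{proof}
Case (i) follows from Proposition~\ref{P:frame}, because $|D^{\rho n}g|\ge2^{(\rho-2)n}$.

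In the other cases, call an error \emph{negligible} if it is at most $2^{-n-4}$. Up to negligible errors, we may assume that $\chi$ is $m$-regular with $m=O(n)$. In case (iii) we may also assume that the first five derivatives of $\theta$ are bounded by $2^{O(n)}$. Indeed, reduce the jumps of $\theta$ modulo $2\pi$ and mollify at a scale $\eta=2^{-O(n)}$. This changes $\theta$ by at most $2^n\eta$ outside a set of measure $2^{n+1}\eta$, and $\|\chi\|_{L^\infty}\le2^m$. In both cases $\chi$ and $U\chi$ belong to $\B_{O(n)}$. We choose $R\ge2^{m+2}$, then $L$, then $2^{\rho n}$, as sufficiently large fixed powers of $2^n$.

First move to the frame $g=\gamma_0D_LT_{(R,0)}$, which satisfies $|g|\ge cL$. Then apply $u=0$ for a time $t=\tau/\omega_0$. By \eqref{eq:long} and Lemma~\ref{L:disp}, whatever the value of $t$, the resulting state is $\hat g\Psi_\tau(Y')\chi$ up to a negligible error. Here
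\[
Y'=(X+R)^2+L^{-4}P^2
\]
has eigenvalues $y_k=(2k+1)/L^2$, and $\Psi_\tau(y_k)=e^{-\ii\tau(k+1+\mu_k)}$.

Let $\Sigma=[R^2/4,4R^2]$. Suppose that $\vartheta$ is a real function whose first five derivatives are bounded by $R^C$ on $[-R/2,R]$, and that, up to a constant phase,
\begin{equation}\label{eq:match}
|\Psi_\tau(y_k)-e^{\ii\vartheta(\sqrt{y_k}-R)}|\le2^{-n-4}\qquad\text{whenever }y_k\in\Sigma.
\end{equation}
Apply Lemma~\ref{L:calc}, with $q(x)=(x+R)^2$, to $1_\Sigma$ and to $1_\Sigma(y)e^{\ii\vartheta(\sqrt y-R)}$. We obtain
\[
\|\Psi_\tau(Y')\chi-e^{\ii\vartheta(X)}\chi\|\le2^{-n-4}+R^CL^{-4}.
\]

In case (iii), take $\vartheta=\theta$. Condition \eqref{eq:match} involves finitely many phases $e^{-\ii t\lambda_k}$, so Kronecker's theorem provides $t>0$. Proposition~\ref{P:frame} then leads from the frame $g$ back to $D^{\rho n}$.

In case (ii), we may assume $\alpha\nu\ge0$, since replacing $g$ by $g\circ(-\mathrm{Id})$ changes $X$ into $-X$. Take $\tau\in2\pi\mathbf N$ within $2\pi$ of $\alpha R^4L/\nu$. By \eqref{eq:mu}, for $y_k\in\Sigma$,
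\[
\tau\mu_k=\alpha R^4/\sqrt{y_k}+O(R^CL^{-1/2}).
\]
Hence \eqref{eq:match} holds with
\[
\vartheta(x)=-\frac{\alpha R^4}{R+x}=-\alpha(R^3-R^2x+Rx^2)+\alpha x^3-\frac{\alpha x^4}{R+x}.
\]
The last term is negligible on the support of $\chi$, by the choice of $R$. The quadratic part defines a Gaussian unitary $\hat h$ with $|h|\le R^C$. The state is thus close to $\hat g\hat hU\chi$, and $|gh|\ge cLR^{-C}$. Proposition~\ref{P:frame} leads from $gh$ back to $D^{\rho n}$. The long arc has duration $2^{O(n)}$, so $\ell(u)=O(n)$.
\end{proof}

\section{Transfer between two states}\label{S:states}

For $K\ge1$ let $g_K(x,p)=(p/K,-Kx)$. If $q$ is a real polynomial and $F$ is its primitive vanishing at $0$, the unitary $A_{q,K}=\hat g_Ke^{\ii KF(X)}$ satisfies
\begin{equation}\label{eq:A}
A_{q,K}^*XA_{q,K}=q(X)+P/K,\qquad A_{q,K}^*PA_{q,K}=-KX.
\end{equation}
For large $K$, it moves the mass located at $x$ to $q(x)$. This is the principle of optical coordinate transformers \citep{Bryngdahl}.

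\begin{proof}[Proof of Theorem~\ref{T:states}]
The lower bound is the argument of \citet{BCC13}. Take $\psi_0=\phi_0$ and $\psi_1=\sqrt{1-4\varepsilon^2}\,\phi_0+2\varepsilon\phi_k$ with $k=\lfloor E/(4\varepsilon^2)\rfloor$. A successful control has at least one switch and satisfies $|\langle\phi_k,\Upsilon^u\phi_0\rangle|\ge\varepsilon$. By \eqref{eq:energy}, $C^{\Ns(u)+1}\ge\varepsilon(\lambda_k-\lambda_0)\ge cE/\varepsilon$.

For the upper bound, let $n=\lceil\log_2(E/\varepsilon)\rceil$. By \eqref{eq:factor}, $\psi_0,\psi_1\in\B_{O(n)}$. Choose $m=O(n)$ so that the errors in Proposition~\ref{P:launch} are at most $\varepsilon/8$ for these two states. The unit vectors $\chi_0=\Omega_m\psi_0$ and $\chi_1=\overline\Omega_m\psi_1$ belong to $\B_{O(n)}$.

We claim that each $\chi_i$ is sent to $1_{[0,1]}$ by three operators of types (iii), (i), (iii) of Proposition~\ref{P:elem}, with parameter $O(n)$, through states of $\B_{O(n)}$ and with total error at most $\varepsilon/8$. The inverses of these operators have the same types, so six operators lead from $\chi_0$ to $\chi_1$. Let $n'$ be a large multiple of $n$. We go from $\psi_0$ to $\hat D^{\rho n'}\chi_0$ by Proposition~\ref{P:launch}, then to $\hat D^{\rho n'}\chi_1$ by Proposition~\ref{P:elem}, and then to $\psi_1$ by Proposition~\ref{P:launch}. This takes $O(n)$ switches, and the error is at most $\varepsilon/2+6\cdot2^{-n'}\le\varepsilon$.

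To prove the claim, approximate $\chi_i$ within $\varepsilon/16$ by a unit step function $\sum_j\alpha_je_j$, where $e_j=|I_j|^{-1/2}1_{I_j}$. The $I_j$ are $2^{O(n)}$ disjoint intervals of equal length $2^{-O(n)}$, contained in $[-2^{O(n)},2^{O(n)}]$. By discarding small coefficients, we can arrange that $|\alpha_j|\ge2^{-O(n)}$. Partition $[0,1]$ into intervals $I_j'$ of length $|\alpha_j|^2$. Let $q_j$ be the increasing affine map from $I_j$ onto $I'_j$, with slope $s_j$ and primitive $F_j$. Comparing the actions on $(X,P)$ with \eqref{eq:A} gives
\[
A_{q_j,K}=e^{\ii\tilde F_j(X)}B_je^{-\ii P^2/(2Ks_j)},\qquad B_j\psi=s_j^{-1/2}\psi\circ q_j^{-1},\qquad \tilde F_j'=-Kq_j^{-1}.
\]
We choose the additive constant in $\tilde F_j$ so that this identity is exact, including the phase. Note that $B_j(|\alpha_j|e_j)=1_{I_j'}$. By Plancherel's theorem, $\|(e^{-\ii\tau P^2}-1)1_{I_j}\|\le C|\tau|^{1/4}$.

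Define $\theta=KF_j-\arg\alpha_j$ on $I_j$ and $\tilde\theta=-\tilde F_j$ on $I_j'$, both being zero elsewhere. Summing over $j$,
\[
\Big\|e^{\ii\tilde\theta(X)}\hat g_Ke^{\ii\theta(X)}\sum_j\alpha_je_j-1_{[0,1]}\Big\|\le2^{O(n)}K^{-1/4}.
\]
This is at most $\varepsilon/16$ for some $K=2^{O(n)}$. The functions $\theta$ and $\tilde\theta$ are then of type (iii) with parameter $O(n)$, and \eqref{eq:embed} places the intermediate states in $\B_{O(n)}$.
\end{proof}

\section{From circuits to controls}\label{S:compile}

This section uses only cases (i) and (ii) of Proposition~\ref{P:elem}.

\begin{defn}\label{D:cost}
A map $U$ has \emph{cost $s$ on a set $\mathcal E$, with error $\varepsilon$}, if for every integer $n\ge s$ there is a control with $\ell(u)\le sn$ and $\|\Upsilon^u\hat D^{\rho n}\chi-\hat D^{\rho n}U\chi\|\le\varepsilon$ for all $\chi\in\mathcal E$.
\end{defn}

The operators (i) and (ii) have cost $Cn$ on $\B_n$, with error $2^{-n}$. When maps are applied in succession, costs and errors add up. Since propagators are unitary, replacing an intermediate state by another one adds their distance to the error.

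\subsection{Iteration of quadratic polynomials}

The next proposition produces phases of exponentially high degree at polynomial cost.

\begin{prop}\label{P:chain}
Let $q_1,\dots,q_s$, with $s\le n$, be real polynomials of degree at most $2$ whose coefficients are bounded by $2^n$. Let $I_0$ be a compact interval. Assume that $I_0$ and all the sets $q_j\circ\dots\circ q_1(I_0)$ lie in $[-2^n,2^n]$. Then $\exp(\ii q_s\circ\dots\circ q_1(X))$ has cost $\poly(n)$, with error $2^{-n}$, on the $n$-regular functions supported in $I_0$.
\end{prop}
\begin{proof}
Let $K=2^{Cn^2}$ with $C$ large, and let $I_j$ be the closed $1/K$-neighborhood of $q_j(I_{j-1})$. The derivatives of each $q_j$ are $2^{O(n)}$ on $[-2^{n+1},2^{n+1}]$. By induction, all the $I_j$ lie in this interval. By the chain rule, the functions
\[
\Psi_j=\exp(\ii q_s\circ\dots\circ q_{j+1}),\qquad \Psi_s(x)=e^{\ii x},
\]
satisfy $\|\Psi_j\|_{C^5(I_j)}\le K$. Let $0\le\zeta_j\le1$ be a cutoff equal to $1$ on $q_j(I_{j-1})$ and supported in $I_j$, with $r$-th derivative $O(K^r)$.

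Put $K_j=K^{bj}$, for a constant $b$ to be chosen, and $A_j=A_{q_j,K_j}$. Starting from the given function $\chi_0$, define $\chi_j=\zeta_jA_j\chi_{j-1}$. This function is supported in $I_j$ and has norm at most $1$. The second identity in \eqref{eq:A} gives $\|PA_j\chi_{j-1}\|\le2^{n+1}K_j$, whence $\|\chi_j\|_{H^1}\le K^2K_j$. Now use the first identity in \eqref{eq:A}, and Lemma~\ref{L:calc} with $d=1$ for the functions $\zeta_j$ and $\zeta_j\Psi_j$. Since $\Psi_j\circ q_j=\Psi_{j-1}$,
\[
\|\chi_j-A_j\chi_{j-1}\|+\|\Psi_j\chi_j-A_j\Psi_{j-1}\chi_{j-1}\|\le K^C\,K_{j-1}/K_j.
\]
We choose $b$ so that the right-hand side is at most $1/K$.

The successive factors of $A_1^*\cdots A_s^*\,e^{\ii X}A_s\cdots A_1$ therefore follow the sequence
\[
\chi_0,\ \chi_1,\ \dots,\ \chi_s,\ \Psi_s\chi_s,\ \dots,\ \Psi_1\chi_1,\ \Psi_0\chi_0,
\]
with error at most $1/K$ at each stage. Each $A_j$ is an operator (ii) followed by an operator (i), with parameter $O(n^3)$. By \eqref{eq:embed}, the states $\chi_{j-1}$ and $\Psi_{j-1}\chi_{j-1}$, and their successive images under these two operators, belong to $\B_{O(n^3)}$. So does $\chi_s$. The result follows from $4s+1$ applications of Proposition~\ref{P:elem}.
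\end{proof}

\begin{prop}\label{P:waves}
Let $\tau,\alpha,\beta$ be real numbers with $|\tau|,|\alpha|,1/|\alpha|,|\beta|\le2^n$, and let $Y$ be $X$ or $P$. Then $e^{\ii\tau\cos(\alpha Y+\beta)}$ and $e^{\ii\tau\sgn\cos(\alpha Y+\beta)}$ have cost $\poly(n)$ on $\B_n$, with error $2^{-n}$.
\end{prop}
\begin{proof}
The Fourier transform is a Gaussian unitary that preserves $\B_n$. It thus suffices to treat $Y=X$ and $O(n)$-regular states, whose images lie in $\B_{O(n)}$ by \eqref{eq:embed}. Put $y=\alpha x+\beta$, which is $2^{O(n)}$ on their supports.

For $2^s\ge|y|$, one has $1-\frac12(2^{-s}y)^2=\cos\theta$ with $\theta=2\arcsin(2^{-s-1}y)$. Applying $z\mapsto2z^2-1$ to this number $s$ times gives
\[
\cos(2^s\theta)=\cos y+O(4^{-s}|y|^3),
\]
and all intermediate values lie in $[-1,1]$. Take $s$ a large multiple of $n$, multiply by $\tau$, and use Proposition~\ref{P:chain}.

For the sign, consider $z\mapsto1-z^2$ on $[0,1]$. Its second iterate $2z^2-z^4$ is increasing. The fixed points of this iterate are $0$ and $1$, with multiplier $0$, and $z_*=(\sqrt5-1)/2$, with multiplier $4z_*^2>1$. Hence $O(p)$ double iterations send $[0,z_*-2^{-p-3}]$ into $[0,2^{-p}]$, and $[z_*+2^{-p-3},1]$ into $[1-2^{-p},1]$.

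Compute $\cos y$ within $2^{-p-1}$ as above. Then apply $z\mapsto z_*+z/4$, these iterations, and $z\mapsto\tau(2z-1)$. The result is within $2^{n+1-p}$ of $\tau\sgn\cos y$ wherever $|\cos y|\ge2^{-p}$. The rest of the support has measure at most $2^{O(n)-p}$, and the state is bounded by $2^{O(n)}$. Take $p$ a large multiple of $n$ and use Proposition~\ref{P:chain} again.
\end{proof}

\subsection{The digits of the position}

In the rest of this section and in Proposition~\ref{P:sim}, circuits are taken in the Hermite basis. Let $\J$ be the isometry defined by $\J h_k=1_{[k,k+1)}$.

\begin{prop}\label{P:position}
If $\Cc$ is a circuit of size $n$, the map $\J\psi\mapsto\J\Cc\psi$ has cost $\poly(n)$, with error $1/n$, on $\{\J\psi:\psi=\pi_{2^n}\psi,\ \|\psi\|\le1\}$.
\end{prop}
\begin{proof}
The Pauli operator that reads the digit $j$ of $\lfloor x\rfloor$ is $Z_j=\sgn\sin(\pi X/2^j)$, and $Z_jZ_{j+1}=\sgn\cos(\pi X/2^{j+1})$. The operator that flips this digit is $\mathsf X_j\psi(x)=\psi(x+2^jZ_j(x))$. Since $Z_j$ anticommutes with $e^{\pm\ii2^jP}$,
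\[
\mathsf X_j=\cos(2^jP)+\ii Z_j\sin(2^jP)=\cos(2^jP)+e^{\ii\pi Z_j/4}\sin(2^jP)e^{-\ii\pi Z_j/4}.
\]
The operators $e^{\ii\tau Z_j}$, $e^{\ii\tau\mathsf X_j}$ and $e^{\ii\tau Z_jZ_{j+1}}$, with $|\tau|\le\pi$, give all one-qubit gates and the controlled-$Z$ gates between neighboring digits. So $\Cc$ is a product of $O(n^2)$ of them \citep{Barenco}.

Replace each $e^{\ii\tau\mathsf X_j}$ by the Lie--Trotter product with $r$ steps associated with the last decomposition. Both terms have norm at most $1$, so the error is $O(1/r)$, and $r=Cn^3$ suffices. All factors are now covered by Proposition~\ref{P:waves}. They preserve the functions that are constant on each interval $[k,k+1)$, $k\in\mathbf Z$, and each of them increases $\|X\chi\|$ by at most $\pi2^n$. By \eqref{eq:embed}, all intermediate states belong to $\B_{O(n)}$.
\end{proof}

\subsection{The digits of the energy level}

We use the following result of \citet[Section~1.1 and Theorem~2]{Jain}. Their conventions for signs and labels differ from ours by one-qubit gates.

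\medskip\noindent\textbf{Quantum Hermite transform.} \emph{For each $m\ge2$ there are a power of two $N$, with $2^m\le N\le2^{Cm}$, and an explicit circuit $\Hh_m$ of size $\poly(m)$ with the following property. Put $\eta=\sqrt{2\pi/N}$ and $x_j=(j-N/2)\eta$. For every unit vector $\psi$ in the range of $\pi_{2^m}$,}
\[
\Big\|\Hh_m\psi-\sqrt\eta\sum_{0\le j<N}\psi(x_j)h_j\Big\|\le2^{-m}.
\]

Let $\kappa_m(x,p)=(x/\eta+N/2,\eta p)$. Then
\begin{equation}\label{eq:qht}
\|\hat\kappa_m\chi-\J\Hh_m\chi\|\le C2^{-n}\qquad\text{for }\chi\in\B_n,\ m\ge20n.
\end{equation}
Indeed, $\psi=\pi_{2^{16n}}\chi$ is within $2^{-n}$ of $\chi$, and $\|\psi\|_{1/2}\le2^{8n}$. The step function equal to $\psi(x_j)$ on $[x_j,x_{j+1})$, for $0\le j<N$, differs from $\psi$ by at most $\eta\|\psi'\|+\|X\psi\|/|x_0|\le C2^{8n}N^{-1/2}$. Its image under $\hat\kappa_m$ is $\J\sqrt\eta\sum_j\psi(x_j)h_j$.

\begin{prop}\label{P:circuit}
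A circuit $\Cc$ of size $n$ has cost $\poly(n)$ on $\B_n$, with error $1/n$.
\end{prop}
\begin{proof}
The circuit preserves blocks of $2^n$ consecutive levels, so $\|\Cc\chi\|_\sigma\le2^n\|\chi\|_\sigma$. Use \eqref{eq:qht} with a large multiple of $n$ in place of $n$, and follow the sequence
\[
\chi\ \longmapsto\ \hat\kappa_m\chi\approx\J\Hh_m\chi\ \longmapsto\ \J\Hh_m\Cc\chi\approx\hat\kappa_m\Cc\chi\ \longmapsto\ \Cc\chi.
\]
The outer arrows are Gaussian unitaries. The middle one is given by Proposition~\ref{P:position} for the circuit $\Hh_m\Cc\Hh_m^*$, regarded as having a sufficiently large size $n'=\poly(n)$. The component of $\Hh_m\chi$ outside the range of $\pi_{2^{n'}}$ has norm at most $2^{n-\sigma n'}$ and can be discarded.
\end{proof}

\section{From controls to circuits}\label{S:simulate}

\subsection{Computation of the eigenvalues}

An exponentially long arc is simulated by computing the eigenvalues with exponential precision. The relation between these two tasks is studied by \citet{AA}.

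\begin{lem}\label{L:eig}
Under Hypothesis~\ref{H3}, a Boolean circuit of size $\poly(n)$ computes $\mu_k$ within $2^{-n}$ from the digits of $k<2^n$.
\end{lem}
\begin{proof}
The equation $(\Lambda+W)\varphi=(z+1)\varphi$ reads $-\varphi''+(x^2+2W)\varphi=\xi^2\varphi$, with $\xi=\sqrt{2z+1}$. For $W=0$, the solutions that decay at $\pm\infty$ are parabolic cylinder functions. Their data $(\varphi,\varphi'/\xi)$ at $0$ are proportional to
\[
v_\pm=\Big(\cos\frac{\pi z}2,\ \pm\beta(z)\sin\frac{\pi z}2\Big),\qquad
\beta(z)=\frac{2\,\Gamma(1+z/2)}{\xi\,\Gamma(1/2+z/2)}=1+O(1/|z|).
\]
Let $[-r,r]$ contain the support of $W$. Let $\mathcal T_\pm(z)$ be the matrix that transports the data from $0$ to $\pm r$ without $W$, and back to $0$ with $W$. The numbers $k+\mu_k$ are the zeros in $(-1/2,\infty)$ of the Wronskian
\[
w(z)=\det(\mathcal T_-v_-,\mathcal T_+v_+).
\]
These zeros are simple, as for any self-adjoint Sturm--Liouville problem.

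We first show that, for real $z\in[-1/4,2^n]$, $w(z)$ can be computed within $2^{-n}$ in $\poly(n)$ bit operations. On an interval $[a,b]$ where $x^2+2W$ is a polynomial $Q$, a basis of solutions is given by the Volterra series $\sum_j\varphi_j$, with
\[
\varphi_0=e^{\pm\ii\xi x},\qquad \varphi_{j+1}(x)=\frac1\xi\int_a^x\sin(\xi(x-y))Q(y)\varphi_j(y)\,\mathrm dy.
\]
Both $\varphi_j$ and $\varphi_j'/\xi$ are bounded by $(C/\xi)^j/j!$, so $O(n)$ terms suffice. Each term has the form $p_j^+(x)e^{\ii\xi x}+p_j^-(x)e^{-\ii\xi x}$, with polynomials $p_j^\pm$ of degree $O(j)$. Integration by parts gives their coefficients from the previous ones by an explicit linear map of dimension $O(j)$ and norm at most $2^{\poly(j+2)}$, uniformly in $\xi\ge1/2$. It is therefore enough to store the data of $W$, and to compute, with $\poly(n)$ digits. To evaluate $\beta$, raise the arguments of $\Gamma$ above $Cn$ by the functional equation and use $n$ terms of Stirling's series.

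For large $k$ and complex $z$ with $|z-k|\le1$, the same series gives $\mathcal T_\pm=\mathrm{Id}+O(k^{-1/2})$. Hence $w(z)=\sin\pi z+O(k^{-1/2})$. By Cauchy's estimate, $(-1)^kw'\ge1$ on $[k-1/4,k+1/4]$ for $k\ge k_0$. So $O(n)$ steps of bisection, with approximate values of $w$, give $\mu_k$. For each of the finitely many $k<k_0$, bisection starts from a fixed interval around the zero on which $w'$ does not vanish.
\end{proof}

\subsection{Circuits for the propagators}

\begin{prop}\label{P:sim}
Let $U$ be a product of at most $n$ factors. Assume that each factor is a circuit of size $n$, a Gaussian unitary $\hat g$ with $|g|\le2^n$, one of the operators $G_u^{\pm1}$, or $e^{-\ii tH_u}$ with $|t|\le n$. Under Hypothesis~\ref{H3}, allow $|t|\le2^n$. Then there is a circuit $\Cc$ of size $\poly(n)$ with $\|(\Cc-U)\chi\|\le1/n$ for all $\chi\in\B_n$.
\end{prop}
\begin{proof}
Each factor has norm $2^{O(n)}$ for $\|\cdot\|_\sigma$, so the exact intermediate states lie in $\B_{Cn^2}$. After replacing $n$ by $Cn^2$, it suffices to treat one factor. By \eqref{eq:factor}, we only need Gaussian unitaries, $G_u^{\pm1}$ and $e^{-\ii\tau\Delta_u}$. We may also replace $\chi$ by $\pi_{2^w}\chi$ with $w=O(n)$.

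\emph{Gaussian unitaries.} We follow the usual position-grid method \citep{Jain,Lu}. By the singular value decomposition, $\hat g$ is a product of boundedly many operators $e^{-\ii\tau\Lambda}$ and $e^{\ii q(X)}$, where $q$ is quadratic with coefficients at most $2^n$. On the range of $\pi_{2^w}$, $e^{-\ii\tau\Lambda}$ is a product of $w$ one-qubit gates.

For $e^{\ii q(X)}$, let $m$ be a large multiple of $n$. For $j<N$, the number $q(x_j)$ is a quadratic polynomial in the digits of $j$. Thus a circuit $\mathsf D$ of $O(m^2)$ gates multiplies each such $h_j$ by $e^{\ii q(x_j)}$. On $[x_j,x_{j+1})$ we have $|q(x)-q(x_j)|\le C2^n\eta(1+|x|)$. Applying \eqref{eq:qht} to $\chi$ and to $e^{\ii q(X)}\chi$ gives, with exponentially small errors,
\[
\J\mathsf D\Hh_m\chi\approx\hat\kappa_me^{\ii q(X)}\chi\approx\J\Hh_me^{\ii q(X)}\chi.
\]
The circuit is $\Hh_m^*\mathsf D\Hh_m$.

\emph{The operators $G_u^{\pm1}$, and $e^{-\ii\tau\Delta_u}$ for $|\tau|\le Cn$.} By Proposition~\ref{P:spec}, these are unitaries $1+Y$ with $[Y]\le Cn$. Hence $\|Y-\pi_JY\pi_J\|\le CnJ^{-\sigma}$. For a suitable $J=\poly(n)$, the unitary polar factor of $1+\pi_JY\pi_J$ is within $1/(2n)$ of $1+Y$. It fixes $h_k$ for $k\ge J$, so it is a product of $O(J^2)$ two-level unitaries. On the range of $\pi_{2^w}$, each of them takes $\poly(w)$ gates \citep{Barenco}.

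\emph{The operator $e^{-\ii\tau\Delta_u}$ for $|\tau|\le C2^n$.} Use Lemma~\ref{L:eig} to compute $\mu_k$ reversibly, with $O(n)$ digits, in work qubits above the first $w$. Apply the phase digit by digit, and undo the computation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:circuits}]
Put $\Theta=\hat\gamma_0G_0$, so that $\phi_k=\Theta h_k$. The circuits in the basis $\Phi$ are the operators $\Theta\Cc\Theta^*$, where $\Cc$ is a circuit in the Hermite basis. Part (b) is Proposition~\ref{P:sim} applied to $\Theta^*\Upsilon^u\Theta$.

For part (a), let $U=\Theta\Cc\Theta^*$, and let $\psi$ be a unit vector in the range of $\pi^\Phi_{2^n}$. Both $\psi$ and $U\psi$ lie in $\B_{O(n)}$. Choose $m=O(n)$ so that the errors in Proposition~\ref{P:launch} are at most $1/(4n)$ for such states. The passage to high energy distorts the state by $\Omega_m$, and we correct this distortion by a computation. The operator
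\[
U'=\overline\Omega_m\,U\,\Omega_m^*
\]
is a product of $O(n)$ factors as in Proposition~\ref{P:sim}. All its arcs have bounded duration, so Hypothesis~\ref{H3} is not needed. By Propositions~\ref{P:sim} and~\ref{P:circuit}, $U'$ has cost $s=\poly(n)$, with error $1/(2n)$, on a ball $\B_{O(n)}$ that contains all the $\Omega_m\psi$. We may assume that $s$ is an integer and $s\ge m$. Concatenate the three controls that realize
\[
\psi\ \longmapsto\ \hat D^{\rho s}\Omega_m\psi\ \longmapsto\ \hat D^{\rho s}\overline\Omega_mU\psi\ \longmapsto\ U\psi.
\]
The total length is $O(s^2)$ and the total error is at most $1/n$.
\end{proof}

\section{Examples and applications}\label{S:examples}

\subsection{A square barrier}\label{S:barrier}

Let $V=v1_{[0,b]}$ with $0<v<\delta_0$ and $0<b<1$. Hypotheses~\ref{H1} and~\ref{H3} hold. For instance, Theorem~\ref{T:circuits}(a), applied to a product of bit flips, steers $\phi_0$ to within $1/n$ of any $\phi_k$ with $k<2^n$, by a control of length $\poly(n)$.

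Hypothesis~\ref{H2} holds for almost every $(v,b)$. Indeed, let $(n_k)$ be a nonzero, finitely supported sequence of integers. The sum $\sum n_k\lambda_k$ is analytic in $v$, and its derivative at $v=0$ is $\int_0^b\sum n_k(\hat\gamma_0h_k)^2$. This is a nonzero analytic function of $b$, because the polynomials $e^{x^2}h_k^2$ have distinct degrees. By Fubini's theorem, the sum vanishes only on a null set, and there are countably many sequences.

\subsection{Arbitrary gates}

We use the following result. It was obtained by \citet{OpenAI} for constant accuracy; see \citet{Berry} for arbitrary accuracy.

\medskip\noindent\textbf{Unitary synthesis.} \emph{Let $U$ be a unitary on $n$ qubits and $0<\varepsilon<1$. There are a Boolean function and a circuit with access to it, whose numbers of qubits, gates and queries are polynomial in $n$ and $1/\varepsilon$, such that the channel induced on the $n$ qubits is within $\varepsilon$ of the channel of $U$ in diamond norm.}

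\begin{proof}[Proof of Theorem~\ref{T:gates}]
Extend the notion of a circuit of size $n$ by allowing, as a single gate, any diagonal unitary on the first $n$ digits. Through $\J$, such a gate becomes multiplication by a step function of modulus one, which is of type (iii) in Proposition~\ref{P:elem}. Replace $\ell$ by $\Ns$ in Definition~\ref{D:cost}. Under Hypothesis~\ref{H2}, the proofs of Propositions~\ref{P:position}, \ref{P:circuit} and~\ref{P:sim} and of Theorem~\ref{T:circuits}(a) then apply to extended circuits without change. It remains to approximate $U$ by an extended circuit of size $\poly(n)$.

A Boolean query is a diagonal gate conjugated by a Hadamard gate. Unitary synthesis with $\varepsilon=c/n^2$ therefore gives an extended circuit of size $\poly(n)$. By the continuity of Stinespring dilations \citep{KSW}, this circuit sends every unit vector $\psi\otimes|0\rangle$ to within $C\sqrt\varepsilon$ of $U\psi\otimes\xi$, where the unit vector $\xi$ does not depend on $\psi$.

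Finally, any state $\xi$ of $w$ qubits is prepared from $|0\rangle$ by $O(w)$ extended gates. Set the moduli of its coefficients one qubit at a time, by a rotation whose angle depends on the previous qubits. Each such rotation is a diagonal gate conjugated by a one-qubit gate. One more diagonal gate sets the phases. The inverse of this preparation resets the work qubits.
\end{proof}

\subsection{Return to the ground state}

\begin{proof}[Proof of Corollary~\ref{C:BQP}]
We check that, for rational data, both translations in Theorem~\ref{T:circuits} can be computed in polynomial time. It is enough to compute all parameters with $\poly(n)$ digits. For the durations, this follows from \eqref{eq:energy} and $\|(e^{-\ii tH_u}-1)\psi\|\le C|t|\|\psi\|_1$. Only two constructions were not explicit.

In Proposition~\ref{P:step}, the cosines and sines of the angles $\omega_ut$ solve a polynomial system of fixed degree in a fixed number of variables. Its right-hand side is $g$, which we round to a rational element of $\mathbb G$. Such a system is solved in time polynomial in the number of digits \citep{BPR}.

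In Proposition~\ref{P:sim}, we need $\pi_JG_u\pi_J$ with inverse polynomial accuracy. By \eqref{eq:cjk}, for $k<J\le J'/2$, the vector $\pi_{J'}G_uh_k$ is an approximate eigenvector of $\pi_{J'}(\Lambda+W_u)\pi_{J'}$, with residual $O(J'^{-1/2})$. The eigenvalues of this matrix are separated by at least $1/2$. It therefore suffices to diagonalize it for some $J'=\poly(n)$.

Part (b) of Theorem~\ref{T:circuits} now places the problem in BQP. Conversely, take a BQP computation, amplify it, copy its answer to a new qubit, undo the computation and flip the new qubit. The resulting circuit returns to the zero string with probability at least $0.9$ on positive instances and at most $0.1$ on negative ones. Part (a), with $n\ge20$, turns it into an instance of the problem.
\end{proof}

\section{Conclusion}

For the trap \eqref{eq:main} with a rationally independent spectrum, the energy estimate gives the exact order of the worst-case number of switches between two states, provided that the duration is unrestricted. When the logarithm of the duration is also counted, on--off controls reproduce every quantum circuit with polynomial overhead, and the converse holds for piecewise polynomial defects. In particular, a superpolynomial lower bound on the length of the controls realizing an explicit family of unitaries would be a lower bound for quantum circuits.

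The controls use exponentially large energies and exponentially precise switching times, so they are not a proposal for hardware. The smallness of $V$ is used in Propositions~\ref{P:spec} and~\ref{P:launch}, and the force $f$ provides the translations needed in Proposition~\ref{P:frame}. We do not know whether the results persist for large $V$, or for $f=0$ on even functions when $V$ is even.

\end{document}
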